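\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\T}{\mathrm{MM}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\PSL}{\mathsf{PSL}}
\newcommand{\PGL}{\mathsf{PGL}}
\newcommand{\Sz}{\mathsf{Sz}}
\newcommand{\AGamL}{\mathsf{A\Gamma L}}
\newcommand{\opp}{\,\mathrm{opp}\,}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Group orbits for matrix multiplication:\\ prime powers, projective planes, and buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n=2,3,4,5$, Grochow and Moore wrote the $n\times n$ matrix multiplication tensor as $\id^{\otimes3}$ plus the orbit of $m\otimes\sigma m\sigma^{-1}\otimes\sigma^2m\sigma^{-2}$ under a group of order $n^3-n$, where $m$ is a rank-1 matrix and $\sigma$ is a group element of order 3. We ask how this list continues. We allow any finite group $G$, any complex representation of dimension $n\ge2$, and any number $k$ of such orbits, each summed over all of $G$. Then $k|G|\ge n^3-n$, and we find every $(G,n,k)$ for which equality is possible. The dimensions that occur are exactly the prime powers, and $k$ is at most 3. The proof is elementary for $k=1$ and otherwise uses the classification of finite simple groups.

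The known simplex construction realizes every case except one: $\PSL_3(2)$ with $n=8$. We realize that case on the Fano plane. More generally, we use the Hopf trace formula to give, for every finite building, an invariant decomposition of matrix multiplication on its Steinberg module. A projective plane of order $q$ gives one with $n=q^3$ and $n^3-n+1$ terms. These decompositions do not lower the known bounds on tensor rank.
\end{abstract}

\section{Introduction}

Strassen's discovery that seven multiplications suffice for $2\times2$ matrices~\cite{strassen} turned the complexity of matrix multiplication into a question about decompositions of one family of tensors. The exponent over $\C$ has recently been bounded by $9/4$~\cite{openai}, but the structure of short decompositions at a fixed size is still poorly understood.

Symmetry is one of the few handles we have on that structure. It has been used both to explain Strassen's algorithm~\cite{burichenko,CILO,IM} and to find others~\cite{BILR,MP}. Grochow and Moore~\cite{GM16} proposed looking for decompositions of the form
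\begin{equation}\label{eq:ansatz}
\T=\id^{\otimes3}+\sum_{g\in G}\rho(g)^{\otimes3}\bigl(m\otimes\sigma m\sigma^{-1}\otimes\sigma^2m\sigma^{-2}\bigr)\rho(g^{-1})^{\otimes3},
\end{equation}
where $\rho$ is an $n$-dimensional representation of $G$, the matrix $m$ has rank 1, and $\sigma$ represents an element of order 3. They found solutions with $|G|=n^3-n$ for $n=2,3,4,5$, using $S_3$, $S_4$, $A_5$ and $S_5$. All four are instances of an identity with $n^3-n+1$ terms, built on the corners of a simplex, which holds in every dimension; see also~\cite{GM17}.

The identity continues for all $n$. Does the list of groups? We show that~\eqref{eq:ansatz} has a solution with $|G|=n^3-n$ exactly when $n$ is a prime power (Theorem~\ref{thm:one}). No simplex is assumed, so for instance no group of order 210 works for $n=6$. We then allow $k$ orbits of the same form with $k|G|=n^3-n$, the least possible total, and list all the groups that occur (Theorem~\ref{thm:cyclic}). Again $n$ is a prime power. Along the way we treat orbits of arbitrary triples of rank-1 matrices under irreducible groups. In that setting the condition is that $n$ or $n+1$ be a prime power, except that we cannot decide $n=35,55,209$ (Theorem~\ref{thm:free}).

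The list in Theorem~\ref{thm:cyclic} has one entry that the simplex does not explain, $\PSL_3(2)$ in dimension 8. The explanation is that the four groups above are $\PGL_2(q)$ for $q=2,3,4,5$, and the simplex is the projective line carrying the Steinberg representation. A projective line is a building of rank one. In the final section we construct a decomposition from every finite building (Theorem~\ref{thm:building}). Its special cases include the simplex identity, the tensor powers of Strassen's algorithm, and a decomposition with $n^3-n+1$ terms for each finite projective plane.

To our knowledge, neither the classification nor the connection with buildings has appeared before. Our results concern the structure of symmetric algorithms. For large $n$ much shorter decompositions of other kinds are known; see, e.g.,~\cite{SZ}.

\section{Background}\label{sec:background}

Throughout, $n\ge2$, $V=\C^n$, and $M$ is the space of $n\times n$ matrices, with matrix units $E_{ij}$. We identify $a\in M$ with the linear form $A\mapsto\tr aA$. The trilinear form $\tr ABC$ is then the tensor
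\[
\T=\sum_{i,j,l}E_{ji}\otimes E_{lj}\otimes E_{il}.
\]
This is the transpose of the convention in~\cite{GM16}, a change that only replaces $\rho$ by its dual. Given a representation $\rho$ of a finite group $G$ on $V$, with character $\chi$, we write $gv=\rho(g)v$ and ${}^ga=\rho(g)a\rho(g)^{-1}$.

\begin{definition}
An \emph{orbit decomposition} is an identity
\begin{equation}\label{eq:orbit}
\T=\id^{\otimes3}+\sum_{j=1}^k\sum_{g\in G}{}^gm_j\otimes{}^gm_j'\otimes{}^gm_j''
\end{equation}
in which the matrices $m_j,m_j',m_j''$ have rank 1. It is \emph{tight} if $k|G|=n^3-n$. It is \emph{cyclic} if for each $j$ there is a $\sigma_j\in G$ of order 3 with $m_j'={}^{\sigma_j}m_j$ and $m_j''={}^{\sigma_j}m_j'$.
\end{definition}

Thus~\eqref{eq:ansatz} is the cyclic case with $k=1$. To state the simplex identity of~\cite{GM16}, let $V$ be the functions on $n+1$ points with sum zero, let $\delta_i$ be the indicator of the point $i$, and put $P_{i,j}x=x(i)(\delta_i-\delta_j)$. Then
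\begin{equation}\label{eq:simplex}
\T=\id^{\otimes3}-\sum_{i,j,l\text{ distinct}}P_{i,j}\otimes P_{j,l}\otimes P_{l,i}.
\end{equation}
A permutation group that acts freely on the triples $(i,j,l)$ makes this a tight orbit decomposition. It is cyclic if each triple is rotated by some group element, since we may take $m=-P_{i,j}$.

We need three facts from finite group theory. The last two are used only in Section~\ref{sec:several}.

\paragraph{Zassenhaus groups.}
By a \emph{Zassenhaus group} of degree $n+1$ we mean a 2-transitive group on $n+1$ points in which only the identity fixes three points. We permit a regular normal subgroup. By the work of Zassenhaus, Feit, Ito and Suzuki (see~\cite{feit} and~\cite[Chapter~XI]{HB}), such a group is
\begin{itemize}
\item sharply 2-transitive, or $\AGamL_1(2^p)$ with $p$ prime, and then $n+1$ is a prime power; or
\item sharply 3-transitive, $\PSL_2(n)$ with $n$ odd, or $\Sz(q)$ with $n=q^2$, and then $n$ is a prime power.
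\end{itemize}

\paragraph{Prime graphs.}
The \emph{prime graph} of $G$ has the primes dividing $|G|$ as vertices, with $p$ joined to $p'$ if $G$ has an element of order $pp'$. Its connected components split $|G|$ into coprime factors, the \emph{order components}. A subgroup is \emph{isolated} if it meets its other conjugates trivially and contains the centralizer of each of its nonidentity elements. If $H$ is an isolated Hall subgroup, Sylow's theorem shows that each $g\ne1$ of order dividing $|H|$ lies in exactly one conjugate of $H$.

The theorems of Gruenberg, Kegel and Williams~\cite{williams,kondratev} say that a group with disconnected prime graph satisfies one of the following.
\begin{itemize}
\item[(G1)] It is Frobenius or 2-Frobenius. It has two order components, and at least one is the order of an isolated subgroup.
\item[(G2)] It has a nilpotent normal subgroup $N$ with $S\le G/N\le\operatorname{Aut}S$ for a nonabelian simple group $S$. Each odd order component of $G$ is an order component of $S$, and is the order of an isolated subgroup of $G$.
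\end{itemize}

\paragraph{Simple groups with large odd components.}
Let $\mu(S)$ be the product of the odd order components of a nonabelian simple group $S$. If there are at least two of them and $|S|<\mu(S)^{5/2}$, then $S$ is in the following table.
\begin{center}
\begin{tabular}{l|l|l}
$S$ & Even component & Odd components\\\hline
$\PSL_2(q)$, $q\ge4$ even & $q$ & $q-1,\ q+1$\\
$\PSL_2(q)$, $5\le q\equiv\eta\pmod4$, $\eta=\pm1$ & $q-\eta$ & $(q+\eta)/2,\ q$\\
$\Sz(q)$, $q\ge8$, $r=\sqrt{2q}$ & $q^2$ & $q-r+1,\ q-1,\ q+r+1$\\
$\PSL_3(4)$ & $64$ & $5,\ 7,\ 9$\\
$A_7$ & $72$ & $5,\ 7$\\
$M_{11}$ & $144$ & $5,\ 11$\\
$M_{22}$ & $1152$ & $5,\ 7,\ 11$\\
$J_1$ & $120$ & $7,\ 11,\ 19$
\end{tabular}
\end{center}
This is read off from the tables of~\cite{williams,kondratev}, as corrected in~\cite{KM}; the groups concerned are also listed in~\cite{MPS}. For the reader who wishes to check, the other infinite families with at least two odd components are
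\[
\begin{array}{l|l@{\qquad}l|l}
S&\mu(S)&S&\mu(S)\\\hline
A_p,\ p\ge13&p(p-2)&F_4(q),\ 2\mid q&(q^4+1)(q^4-q^2+1)\\
G_2(q),\ 3\mid q&q^4+q^2+1&{}^2F_4(q)&q^4-q^2+1\\
{}^2G_2(q)&q^2-q+1&{}^2D_p(3)&(3^{p-1}+1)(3^p+1)/8
\end{array}
\]
for suitable primes $p$, together with $E_8(q)$, where $\mu(S)<q^{36}$. There are also $\mathsf{PSU}_6(2)$, ${}^2E_6(2)$, $E_7(2)$, $E_7(3)$ and fourteen more sporadic groups. All of these have $|S|>\mu(S)^3$, apart from $M_{23}$ and $J_4$. Those two have $\mu=11\cdot23$ and $\mu=23\cdot29\cdot31\cdot37\cdot43$, and both satisfy $|S|>\mu(S)^{5/2}$.

\section{Using characters to constrain a single orbit}\label{sec:one}

We first show that a tight decomposition nearly determines $\chi$. The tool is a flattening of $\T-\id^{\otimes3}$, regarded as a tensor with six factors as in~\cite{burichenko}. Flattenings are a standard source of lower bounds; what we need is the case of equality.

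\begin{lemma}\label{lem:flat}
Every orbit decomposition has $k|G|\ge n^3-n$. In a tight one, $|\chi(g)|\in\{0,1\}$ for all $g\ne1$.
\end{lemma}

\begin{proof}
Send $a\otimes b\otimes c$ to the operator $X\otimes y\mapsto a\otimes bXcy$ on $M\otimes V$, and extend linearly. Since
\[
\sum_{i,j,l}E_{ji}\otimes E_{lj}XE_{il}\,y=\sum_{i,j,l}X_{ji}E_{ji}\otimes E_{ll}\,y=X\otimes y,
\]
the tensor $\T$ goes to the identity. The tensor $\id^{\otimes3}$ goes to $Q\colon X\otimes y\mapsto\id\otimes Xy$, a $G$-equivariant projection onto a copy of $V$. So the operator attached to $\T-\id^{\otimes3}$ has image $\ker Q$, of dimension $n^3-n$ and character $(|\chi|^2-1)\chi$.

Let $v_j$ span the image of $m_j'$. The operator attached to the term $(j,g)$ of~\eqref{eq:orbit} has its image in the line through $g(m_j\otimes v_j)$. The span of these $k|G|$ vectors therefore contains $\ker Q$, which proves the inequality. In the tight case they are a basis of $\ker Q$, permuted freely by $G$. The character of $\ker Q$ then vanishes at every $g\ne1$.
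\end{proof}

Let $\pi$ be the set of primes dividing $n$. A \emph{$\pi$-element} is one whose order involves only primes in $\pi$, and a \emph{$\pi'$-element} is one whose order is prime to $n$.

\begin{lemma}\label{lem:orders}
Suppose that $(G,\rho)$ has a tight orbit decomposition.
\begin{itemize}
\item[(a)] Every element of $G$ is a $\pi$-element or a $\pi'$-element.
\item[(b)] If $|G|\ge n^2$, then $\rho$ is irreducible.
\item[(c)] If $\rho$ is irreducible, then $|G|=nn'$, where $n'>n$ and $n'$ divides $n^2-1$. There are exactly $n^2-1$ nonidentity $\pi$-elements, and the centralizer of each has order dividing $n$.
\end{itemize}
\end{lemma}

\begin{proof}
The character $\theta=|\chi|^2$ is integer valued, so $\theta(g^p)\equiv\theta(g)\pmod p$ for every prime $p$. By Lemma~\ref{lem:flat}, $\theta(g^p)=\theta(g)$ whenever $g^p\ne1$. Hence $\theta$ is constant on the nonidentity powers of any $g$. If $p$ divides the order of $g$, one of those powers has order $p$, and so $\theta(g)\equiv n^2\pmod p$. Thus $\theta(g)=0$ if $p\in\pi$, and $\theta(g)=1$ otherwise. This proves (a).

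If there are $z$ nonidentity $\pi$-elements, it follows that
\[
|G|\,\langle\chi,\chi\rangle=n^2+(|G|-1-z).
\]
When $|G|\ge n^2$ this gives $\langle\chi,\chi\rangle<2$, proving (b). When $\rho$ is irreducible it gives $z=n^2-1$. In that case the degree $n$ divides $|G|$, which divides $n(n^2-1)$, so $n'$ divides $n^2-1$. We have $n'>n$ because $|G|\ge z+1$ and $n'$ is prime to $n$. Finally, by (a), a nonidentity $\pi$-element commutes with no nonidentity $\pi'$-element.
\end{proof}

The $n+1$ corners of the simplex can now be recovered as subgroups.

\begin{lemma}\label{lem:isolated}
In the situation of Lemma~\ref{lem:orders}(c), suppose that $G$ has an isolated subgroup of order $n$ or $n'$. Then $G$ is a Zassenhaus group of degree $n+1$.
\end{lemma}

\begin{proof}
First let $H$ be isolated of order $n$. It has $(n^2-1)/(n-1)=n+1$ conjugates. If $h\in H$ normalizes a conjugate $H'\ne H$, then $H'\langle h\rangle$ has order dividing $n$, so $h\in H\cap H'=1$. Thus $H$ acts regularly on the other $n$ conjugates, and $G$ is 2-transitive on all of them.

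Suppose that $g$ fixes three conjugates $H,H',H''$, and let $h\ne1$ be the unique element of $H$ taking $H'$ to $H''$. Then $ghg^{-1}\in H$ does the same, so $g$ commutes with $h$ and lies in $H$. Since it fixes $H'$, we get $g=1$.

Now let $K$ be isolated of order $n'$, with $n/e$ conjugates. Counting the nonidentity $\pi'$-elements gives $(n/e)(n'-1)=nn'-n^2$, that is,
\[
n'-1=e(n'-n).
\]
Hence $en\equiv1\equiv n^2\pmod{n'}$, and $e\equiv n\pmod{n'}$. As $1\le e\le n<n'$, we have $e=n$, so $K$ is normal. Then $G$ is a Frobenius group with kernel $K$, and a complement is isolated of order $n$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $n\ge2$. A group $G$ of order $n^3-n$ has an orbit decomposition with $k=1$, in some $n$-dimensional complex representation, if and only if it acts sharply 3-transitively on $n+1$ points. The decomposition can then be taken of the form~\eqref{eq:ansatz}. Such a group exists if and only if $n$ is a prime power.
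\end{theorem}

\begin{proof}
A sharply 3-transitive group rotates every triple, so~\eqref{eq:simplex} gives~\eqref{eq:ansatz}. For a prime power $n$, the group $\PGL_2(n)$ is sharply 3-transitive.

Conversely, suppose the decomposition exists. Since $n^3-n\ge n^2$, Lemma~\ref{lem:orders}(c) applies. A $\pi$-element $x\ne1$ has at least $|G|/n=n^2-1$ conjugates. These must be all the nonidentity $\pi$-elements, and the centralizer $H$ of $x$ has order exactly $n$. In particular all these elements have the same order. By Cauchy's theorem that order is a prime $p$, and $n$ is a power of $p$.

We claim that $H$ is abelian. If $p=2$, it has exponent 2. If $p$ is odd, some $t$ conjugates $x$ to $x^{-1}$. Since $t^2\in H$ has odd order, we may replace $t$ by an odd power and assume that $t$ is an involution. It normalizes $H$ and centralizes none of its nonidentity elements. A finite group with such an automorphism of order 2 is abelian.

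So $H$ is the centralizer of each of its nonidentity elements, and is isolated. By Lemma~\ref{lem:isolated}, $G$ acts freely on the $n^3-n$ ordered triples of $n+1$ points, and hence transitively.
\end{proof}

Lemma~\ref{lem:flat} places our question near the theory of sharp characters~\cite{CK}. For $k=1$, the passage from the character condition to a permutation group is essentially a case of a theorem of Matsuhisa and Yamaki~\cite{MY}; we have included a direct proof. Their sharpness hypothesis fails when $k>1$, which is the case we turn to next.

\section{Constraints for several orbits}\label{sec:several}

\subsection{Arbitrary orbits of an irreducible group}

\begin{theorem}\label{thm:free}
Suppose that $G$ has a tight orbit decomposition in an irreducible complex representation of dimension $n\ge2$. Then one of the following holds:
\begin{itemize}
\item[(a)] $G$ is a Zassenhaus group of degree $n+1$;
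\item[(b)] $(G,n)$ is $(\PSL_3(2),8)$ or $(\PSL_3(4),64)$;
\item[(c)] $(G,n)$ is $(A_7,35)$, $(M_{11},55)$ or $(J_1,209)$.
\end{itemize}
Every case in (a) and (b) occurs. So for $n\notin\{35,55,209\}$, such a decomposition exists if and only if $n$ or $n+1$ is a prime power.
\end{theorem}

\begin{proof}
The groups in (a) occur by~\eqref{eq:simplex}, where 2-transitivity gives irreducibility. They include $\PGL_2(n)$ and the affine group of $\F_{n+1}$. We construct (b) in Section~\ref{sec:planes}.

For the converse, Lemma~\ref{lem:orders} shows that the prime graph of $G$ is disconnected, and that $n$ and $n'$ are products of order components. If either is the order of an isolated subgroup, Lemma~\ref{lem:isolated} gives (a). So we may assume (G2), and that whichever of $n,n'$ is odd is a product of at least two odd order components of $S$.

\medskip\noindent\emph{The case of odd $n$.}
Let $n_1<\sqrt n$ be the least order component dividing $n$. A nonidentity element of an isolated subgroup of order $n_1$ has at least $|G|/n_1$ conjugates. Hence
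\[
|G|\le n_1(n^2-1)<n^{5/2}\le\mu(S)^{5/2},
\]
and $S$ is in the table of Section~\ref{sec:background}.

The order of $N$ is prime to $n$. For $p\in\pi$, a Sylow $p$-subgroup therefore acts freely on $N\setminus\{1\}$ by conjugation, and so $|N|\equiv1\pmod n$. If $N\ne1$, then $|S|\le|G|/(n+1)<n_1n$, and the even component of $S$ is less than $n_1$. But in each row of the table the even component exceeds the smaller of any two odd components. Thus $N=1$. Since $|G:S|$ is prime to $n$, all the $\pi$-elements lie in $S$, and we obtain
\[
n^2\le|S|\qquad\text{and}\qquad |S|/n\ \text{ divides }\ n^2-1.
\]
The inequality excludes $\PSL_2(q)$. It also excludes the product of all three odd components for $\Sz(q)$, $\PSL_3(4)$ and $J_1$. We apply the divisibility to the rest.
\begin{itemize}
\item $\Sz(q)$. If $n=q^2+1$, then $n^2-1\equiv3\pmod{q-1}$, which is impossible. If $n=(q-1)(q\pm r+1)$, then $n+1=q^2\pm r(q-1)$. The 2-part of $n^2-1$ is then $2r<q^2$, which is also impossible.
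\item $\PSL_3(4)$. For $n=35,45$ we have $64\nmid n^2-1$, and for $n=63$ we have $5\nmid n^2-1$.
\item $M_{22}$. For $n=35,55,77$ we have $128\nmid n^2-1$, and for $n=385$ we have $9\nmid n^2-1$.
\item $J_1$. For $n=77,133$ we have $5\nmid n^2-1$.
\end{itemize}
This leaves the pairs $(S,n)$ in (c). In each case $G=S$, because $M_{11}$ and $J_1$ have no outer automorphisms, while $S_7$ has an element of order 10.

\medskip\noindent\emph{The case of even $n$.}
Now $|N|$ divides $n$. If $N\ne1$, its center $A$ is a nontrivial abelian normal subgroup of $G$. By Ito's theorem the degree $n$ divides $|G:A|$, which is impossible since $n'$ is prime to $n$. So $N=1$. Put $f=|G:S|$. We have
\[
|S|\le nn'<(n')^2\le\mu(S)^2,
\]
so $S$ is in the table and is not $A_7$, $M_{11}$ or $M_{22}$. We now use the fact that $n'$ divides $n^2-1$.
\begin{itemize}
\item $\PSL_2(q)$ with $q=2^a$. Here $n'=q^2-1$ and $n=fq$, with $f\le a$. So $q^2-1$ divides $f^2-1$, which forces $f=1$. This is in (a).
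\item $\PSL_2(q)$ with $q=p^a$ odd. Here $n'=q(q+\eta)/2$ and $n=f(q-\eta)$, with $f\le2a<q-1$. From $q\mid f^2-1$ we get $f\equiv\pm1\pmod q$, so $f=1$. Then $n^2-1\equiv3$ modulo $(q+\eta)/2$, so $q=5$ or $q=7$. The first gives $(A_5,4)$, which is in (a). The second gives $\PSL_2(7)\cong\PSL_3(2)$ with $n=8$.
\item $\Sz(q)$. A product of two odd components is less than $2q^2<|S|^{1/2}$. So $n'=(q^2+1)(q-1)$ and $n=fq^2$, with $f\le\log_2q$. Then $q^2+1$ divides $f^2-1$, so $f=1$. This is in (a).
\item $\PSL_3(4)$. Here $n'=315$ and $n=64f<315$. From $9\mid f^2-1$ we get $f=1$, which is in (b).
\item $J_1$. Here $n'=7\cdot11\cdot19$ and $n=120$, but $19\nmid119\cdot121$.\qedhere
\end{itemize}
\end{proof}

We do not know whether the cases in (c) occur. Each of the three groups has an irreducible character of the stated degree whose other values are $0$ and $\pm1$~\cite{atlas}, so Lemma~\ref{lem:flat} cannot exclude them.

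\subsection{Cyclic orbits of an arbitrary group}

For orbits of the shape~\eqref{eq:ansatz} a second flattening removes these three cases, and also removes the need to assume irreducibility.

\begin{lemma}\label{lem:three}
If $G$ has a tight cyclic orbit decomposition, then it has at least $n(n-1)$ elements of order 3.
\end{lemma}

\begin{proof}
As an operator on $V^{\otimes3}$, the tensor $\T$ is the shift $Z\colon x\otimes y\otimes z\mapsto y\otimes z\otimes x$. Let $\zeta=e^{2\pi i/3}$, let $Y$ be the $\zeta$-eigenspace of $Z$, and let $F=(1+\zeta^2Z+\zeta Z^2)/3$ be the projection onto it. The group $G$ acts on $Y$ with character $(\chi(g)^3-\chi(g^3))/3$. In particular $\dim Y=(n^3-n)/3$.

Let $u_j$ span the image of $m_j$, and put $y_j=F(u_j\otimes\sigma_ju_j\otimes\sigma_j^2u_j)$. Since $Z-1$ is invertible on $Y$, equation~\eqref{eq:orbit} shows that the vectors $gy_j$ span $Y$. Also $\sigma_jy_j=Zy_j=\zeta y_j$. So $Y$ is a quotient of
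\[
\bigoplus_{j=1}^k\operatorname{Ind}_{\langle\sigma_j\rangle}^G\zeta.
\]
This representation has dimension $k|G|/3=\dim Y$, so the two are isomorphic.

Sum both characters over the elements of order 3. Each induced character contributes $(|G|/3)(\zeta+\zeta^2)=-|G|/3$, so
\[
\sum_{g\text{ of order }3}\bigl(n-\chi(g)^3\bigr)=k|G|=n^3-n.
\]
By Lemma~\ref{lem:flat} each summand has modulus at most $n+1$.
\end{proof}

\begin{theorem}\label{thm:cyclic}
Let $n\ge2$. A finite group $G$ has a tight cyclic orbit decomposition with $k$ orbits, in some $n$-dimensional complex representation, exactly in the following cases:
\begin{itemize}
\item $k=1$, $n$ is a prime power, and $G$ is sharply 3-transitive on $n+1$ points;
\item $k=2$, and $G=\PSL_2(n)$ with $n$ an odd prime power, or $(G,n)$ is $(\Z_3,2)$ or $(\AGamL_1(8),7)$;
\item $k=3$, and $(G,n)=(\PSL_3(2),8)$.
\end{itemize}
\end{theorem}

\begin{proof}
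Suppose first that $|G|<n^2$. By Lemma~\ref{lem:three}, at most $n-1$ elements fail to have order 3. Suppose $x$ has prime order $p\ne3$ and commutes with $s$ elements of order 3. Multiplying these by $x$ gives $s$ elements of order $3p$, so $x$ has at most $n-2-s$ conjugates. Its centralizer has order at most $n-1+s$. Then $|G|\le(n-2)(n-1)$, contradicting Lemma~\ref{lem:three}. Hence $G$ is a 3-group, and its order divides one of $n-1,n,n+1$. Since $|G|>n(n-1)$, this forces $n=2$ and $G=\Z_3$.

If $|G|\ge n^2$, then $\rho$ is irreducible and Theorem~\ref{thm:free} applies. The groups $\PSL_3(4)$, $A_7$, $M_{11}$ and $J_1$ have $2240$, $350$, $440$ and $5852$ elements of order 3~\cite{atlas}, in each case fewer than $n(n-1)$. The Suzuki groups have none, and neither does $\AGamL_1(2^p)$ for $p>3$. The group $\AGamL_1(4)=S_4$ is sharply 3-transitive.

It remains to consider sharply 2-transitive $G$. If $3\mid n+1$, the elements of order 3 are among the $n$ elements with no fixed point, so $n=2$ and $G=S_3$. Otherwise each fixes exactly one point. If a point stabilizer contains $s$ of them, then $(n+1)s\ge n(n-1)$, so $s=n-1$. The stabilizer is then a Frobenius complement of exponent 3, hence cyclic, and $G=A_4=\PSL_2(3)$.

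For existence with $k\le2$, we check that every triple in~\eqref{eq:simplex} is rotated by an element of $G$. This is clear for $k=1$ and for $\Z_3$. The element of $\PGL_2(n)$ rotating a given triple has order 3, so it lies in $\PSL_2(n)$. The group $\AGamL_1(8)$ has 56 elements of order 3, each rotating six ordered triples, and by freeness these are all 336 triples. The case $k=3$ is constructed in Section~\ref{sec:planes}.
\end{proof}

\section{Buildings and a construction in every rank}\label{sec:buildings}

The two groups in Theorem~\ref{thm:free}(b) cannot permute the corners of an $n$-simplex transitively, since $9\nmid168$ and $65\nmid20160$. We need a different geometry.

\subsection{The general identity}

Let $\Delta$ be a finite building, with type set $I$ and Weyl group $W$; see~\cite{AB}. The main example is the set of complete flags in a finite vector space. There the \emph{chambers} are the flags, and a \emph{residue} of type $J\subseteq I$ consists of the flags that agree with a given one outside the dimensions in $J$. Two flags are \emph{opposite} if they are in general position.

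In any finite building, the longest element $w_0\in W$ sends each simple root $\alpha_i$ to $-\alpha_{i^*}$, where $i\mapsto i^*$ is an involution of $I$. Residues of types $J$ and $J^*$ are opposite if they contain opposite chambers. For $J=J^*$, let $o(J)$ be the number of orbits of $*$ on $J$. Then
\[
\epsilon:=\det w_0=(-1)^{o(I)}.
\]

The \emph{Steinberg module} $\St$ is the space of functions on chambers that sum to zero on every residue of type $\{i\}$, for every $i$. We take $V=\St$ and $n=\dim\St$. Write $[c]_J$ for the residue of type $J$ containing $c$. We use three standard facts, the first two of which are the Solomon--Tits theorem~\cite{solomon,AB}.

\begin{itemize}
\item[(B1)] Opposite chambers $c,d$ lie in a unique apartment. Let $z_{d,c}$ be the function equal to $(-1)^{\operatorname{dist}(d,\cdot)}$ on this apartment and zero elsewhere. It lies in $\St$, and $z_{d,c}=\epsilon z_{c,d}$. For fixed $c$, the $z_{d,c}$ form a basis of $\St$, in which the coordinates of $x$ are its values $x(d)$.
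\item[(B2)] Let $e_i$, $i\in I$, generate an exterior algebra, and put $e_J=\bigwedge_{i\in J}e_i$. Let $\mathcal C^p$ have a basis consisting of the symbols $R\otimes e_J$, where $|J|=p$ and $R$ is a residue of type $J$. Define
\[
\partial\bigl([c]_J\otimes e_J\bigr)=\sum_{i\notin J}[c]_{J\cup\{i\}}\otimes(e_i\wedge e_J).
\]
The cohomology of this complex is $\St$ in degree 0 and vanishes in all other degrees.
\item[(B3)] Each residue is a building. If $R$ and $R'$ are opposite and $c\in R'$, the chambers of $R$ opposite $c$ are exactly those opposite, within $R$, to the chamber of $R$ nearest $c$.
\end{itemize}

For opposite chambers, define the rank-1 projection $P_{d,c}\,x=x(d)z_{d,c}$ on $\St$. For opposite residues $R,R'$, choose $c\in R'$ and put
\[
P_{R,R'}=\sum_{d\in R,\ d\opp c}P_{d,c}.
\]
These are the projections in the usual splitting of $\St$ into Steinberg modules of residues; compare~\cite{reeder}. We check the one property we need.

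\begin{lemma}\label{lem:independent}
$P_{R,R'}$ does not depend on the choice of $c\in R'$.
\end{lemma}

\begin{proof}
Let $y=P_{R,R'}x$, computed using $c$. At a chamber $d$ opposite $c$, we have $y(d)=x(d)$ if $d\in R$, and $y(d)=0$ otherwise. Let $R_1$ be any residue opposite $R'$. The restriction to $R_1$ of an element of $\St$ lies in the Steinberg module of $R_1$. By (B1) and (B3), it is determined by its values at the chambers opposite $c$.

Hence $y=x$ on all of $R$, and $y=0$ on every other residue opposite $R'$. These conditions do not mention $c$, and by (B1) they determine $y$.
\end{proof}

\begin{theorem}\label{thm:building}
For every finite building $\Delta$, the matrix multiplication tensor on $\St$ is
\begin{equation}\label{eq:building}
\T=\sum_{\substack{J\subseteq I\\J=J^*}}(-1)^{o(I\setminus J)}\sum_{R_1,R_2,R_3}P_{R_1,R_2}\otimes P_{R_2,R_3}\otimes P_{R_3,R_1},
\end{equation}
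where the inner sum runs over ordered triples of pairwise opposite residues of type $J$. The automorphisms of $\Delta$ permute the terms. In a basis from (B1) all the matrices are integral, so the identity holds over every ring.
\end{theorem}

\begin{proof}
We extend each operator $A$ on $\St$ to the complex (B2), up to sign, and apply the Hopf trace formula. Let $*$ act on the exterior algebra by $e_i^*=e_{i^*}$, and set
\[
\widetilde A\bigl([c]_J\otimes e_J\bigr)=\sum_{d\opp c}\tr(AP_{d,c})\,[d]_{J^*}\otimes e_J^*.
\]
The coefficient of $R\otimes e_J^*$ on the right is $\tr(AP_{R,[c]_J})$ if $R$ is opposite $[c]_J$, and zero otherwise. So $\widetilde A$ is well defined by Lemma~\ref{lem:independent}. The numbers $\tr(AP_{d,c})$ do not depend on $J$, so $\widetilde A$ commutes with $\partial$.

For $x\in\St\subseteq\mathcal C^0$ and any chamber $d$, (B1) gives
\[
(\widetilde Ax)(d)=\sum_{c\opp d}x(c)\,(Az_{d,c})(d)
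=\epsilon\Bigl(A\sum_{c\opp d}x(c)z_{c,d}\Bigr)(d)=\epsilon\,(Ax)(d).
\]
Thus $\widetilde A\widetilde B\widetilde C$ acts on the cohomology as $\epsilon ABC$, and the Hopf trace formula says that
\[
\epsilon\tr ABC=\sum_p(-1)^p\tr\bigl(\widetilde A\widetilde B\widetilde C\bigm|\mathcal C^p\bigr).
\]
The map $\widetilde A\widetilde B\widetilde C$ sends type $J$ to type $J^*$, so only types with $J=J^*$ contribute. For these $e_J^*=(-1)^{|J|-o(J)}e_J$, and the contribution is
\[
(-1)^{o(J)}\sum_{R_1,R_2,R_3}\tr(AP_{R_1,R_2})\tr(BP_{R_2,R_3})\tr(CP_{R_3,R_1}).
\]
Multiplying by $\epsilon=(-1)^{o(I)}$ gives~\eqref{eq:building}.

An automorphism $g$ conjugates $P_{R,R'}$ to $P_{gR,gR'}$. Finally, each $P_{R,R'}$ preserves the lattice of integer-valued functions in $\St$, and (B1) gives a basis of this lattice.
\end{proof}

When $A=\id$, the map $\widetilde A$ on chambers is the Hecke operator of $w_0$, which is classically known to act on $\St$ by a sign~\cite{curtis}. The proof uses a version of that operator weighted by $A$.

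The term $J=I$ in~\eqref{eq:building} is always $\id^{\otimes3}$. A building of rank one is a set of $n+1$ points, and~\eqref{eq:building} becomes the simplex identity~\eqref{eq:simplex}. The join of $t$ three-point buildings gives the $7^t$ terms of Strassen's recursion.

The theorem also applies to every finite group of Lie type in its Steinberg representation. If each residue of rank one has more than $q$ chambers, there are $(1+O(1/q))n$ chambers, with the constant depending only on $W$. Each chamber is opposite $n$ others, and each larger residue is opposite at most $n/q$ others. So for fixed $W$ there are at most $(1+O(1/q))n^3$ terms.

\subsection{Projective planes}\label{sec:planes}

A projective plane of order $q$ is a building whose chambers are the incident pairs $(x,L)$ of a point and a line. The flags $(x,L)$ and $(x',L')$ are opposite when $x\notin L'$ and $x'\notin L$. The Steinberg module is the cycle space of the incidence graph, and has dimension $q^3$. Here $*$ exchanges points with lines, so the only types in~\eqref{eq:building} are $J=I$ and $J=\varnothing$.

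\begin{corollary}
For every projective plane of finite order $q$, Desarguesian or not, and $n=q^3$,
\begin{equation}\label{eq:plane}
\T=\id^{\otimes3}-\sum_{c_1,c_2,c_3}P_{c_1,c_2}\otimes P_{c_2,c_3}\otimes P_{c_3,c_1},
\end{equation}
where the sum runs over the ordered triples of pairwise opposite flags. There are exactly $n^3-n$ such triples.
\end{corollary}

The count follows by evaluating~\eqref{eq:plane} at $A=B=C=\id$, since each $P_{d,c}$ has trace 1.

We can now finish the proof of Theorem~\ref{thm:free}. The group $\PSL_3(q)$ acts irreducibly on $\St$~\cite{curtis}. We claim that for $q=2$ and $q=4$ it acts freely on the triples in~\eqref{eq:plane}. An element fixing two opposite flags is diagonal in a suitable basis, so for $q=2$ it is the identity.

For $q=4$, write it as $\operatorname{diag}(a,b,c)$ with $abc=1$. Since $\F_4^\times$ has order 3, the entries are all equal or all distinct. In the first case the element is trivial in $\PSL_3(4)$. In the second it fixes only the six flags of the coordinate triangle, and no three of these are pairwise opposite. This proves the claim, and gives tight orbit decompositions with $k=504/168=3$ and $k=262080/20160=13$.

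To finish Theorem~\ref{thm:cyclic}, we show that the three orbits for $q=2$ are cyclic. Give the Fano plane the points $\Z_7$ and the lines $L_i=i+\{1,2,4\}$. Let $\sigma$ be multiplication by 2, so that $\sigma L_i=L_{2i}$. The flag $c_i=(i+1,L_i)$ is opposite $\sigma c_i$ exactly when neither $1-i$ nor $i+2$ lies in $\{1,2,4\}$. This holds for $i=1,3,5$.

The three triples $(c_i,\sigma c_i,\sigma^2c_i)$ lie in different orbits. Indeed, by freeness an element taking one to another commutes with $\sigma$, so it is a power of $\sigma$. But $\sigma$ doubles the difference $x-i$ attached to a flag $(x,L_i)$, and this difference is 1 for each $c_i$. Hence, with $m_i=-P_{c_i,\sigma c_i}$,
\[
\T=\id^{\otimes3}+\sum_{i\in\{1,3,5\}}\ \sum_{g\in\PSL_3(2)}{}^gm_i\otimes{}^{g\sigma}m_i\otimes{}^{g\sigma^2}m_i.
\]
This is a tight cyclic orbit decomposition for $8\times8$ matrices, and it supplies the last case of Theorem~\ref{thm:cyclic}.

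\end{document}
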